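# The Sieved Semi-Dual at a Fixed Radius: Winsorized Brenier Maps, Local Bias and Breakdown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sieved estimators of optimal transport (OT) maps restrict the supremum in the convex conjugate to a ball of radius $R$. Existing theory takes $R$ large enough for the restriction to be negligible. We ask what is estimated when it is not. Over convex potentials, the population minimizer is exactly the Brenier potential onto a Winsorized target. For a centered source with finite variance and a density locally bounded below, its $L^1$ bias on a fixed ball is $O(\varepsilon\log(1/\varepsilon))$, where $\varepsilon$ is a buffered version of the source mass outside the sieve. This holds for every target, without moments or smoothness, and also for semiconvex potentials. The previous bound scales as $\varepsilon^{1/4}$. For convex potentials and Gaussian or product Student sources in dimension $d\ge2$, our bound is optimal up to logarithms. For a Gaussian source, sub-Gaussian targets and $d\ge5$, the empirical minimizer over convex potentials with $R^2=\gamma\log n$ has worst-case local error $n^{-\min\{1/d,\gamma/2\}+o(1)}$. Finally, we compute the exact breakdown point under target contamination for every cone of convex potentials.

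## 1 Introduction

The OT map from a source $\mu$ to a target $\nu$ is the gradient of a convex potential $\varphi_0$. It is commonly estimated by minimizing an empirical version of the semi-dual $\mu\varphi+\nu\varphi^*$ [8, 13]. To handle unbounded supports without strong convexity, Ding, Li and Xue [7] and Li, Ding, Xue and Li [15] replace $\varphi^*$ by the sieved conjugate
$$\varphi_R^*(y)=\sup_{\|z\|\le R}\{\langle z,y\rangle-\varphi(z)\}.$$

The analysis in [15] treats the sieve as a truncation. If mass $\varepsilon$ is discarded, the bound on the squared $L^2$ error gains a term of order $\varepsilon^{1/2}$, under a Hessian bound and an $L^4$ envelope. The experiments use radii of at least $\max_i\|X_i\|$, and the smallest radii tend to perform best. Robustness to heavy tails is reported in [7]. These findings raise a question:

*What does the sieved problem solve when source mass lies outside the sieve, and how small can the sieve be?*

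**Main contributions.** Let $\mu$ be centered, with finite variance and a density locally bounded below.

1. **Structure.** Over convex or semiconvex potentials, the sieved problem is an exact OT problem in which the source tail is pooled onto the sphere of radius $R$. In the convex case, it equivalently Winsorizes the target (Theorem 3.2).
2. **Bias.** For every target, the $L^1$ bias on a fixed ball is at most linear in a buffered tail mass, up to one logarithm (Theorem 3.3). For convex potentials and Gaussian or product Student sources with $d\ge2$, the exponent is optimal (Theorem 3.6).
3. **Critical radius.** Take a Gaussian source, sub-Gaussian targets, all convex potentials and $d\ge5$. The smallest radius that preserves the local minimax exponent is $\sqrt{(2/d)\log n}$, to first order (Corollary 3.7). Asymptotically, this is $\max_i\|X_i\|/\sqrt d$.
4. **Breakdown.** For every cone of convex potentials, we give an exact formula for the breakdown point (Theorem 3.8). Capped at $1/2$, it is a Mahalanobis depth for quadratics and a zonoid depth for all convex functions.

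**Related work.** The closest papers are [7, 15]. Our duality is related to Wasserstein projections in convex order [1, 11], fusions of measures [10], and persuasion duality [9].

For compactly supported measures, Cazelles, Pauwels and Portales [5] bound the $L^1$ map error by a power of the ordinary semi-dual gap, without smoothness. They also report sharper exponents obtained independently by Mérigot. Bansil and Kitagawa [3] prove total variation stability for semi-discrete transport, with constants that grow with the number of atoms. Our stability bound is local, allows arbitrary targets, and is nearly linear in the displaced mass.

The breakdown point of the unrestricted Brenier map at a point is its Tukey depth [2, 18]. We study restricted potentials and the effect of the sieve.

**Organization and notation.** Section 2 gives definitions, Section 3 states the results, and the appendices contain the proofs. We write $\mu f=\int f\,d\mu$, $B(0,r)$ for the closed Euclidean ball, and $\omega(s)=s\log(e/s)$. Constants $c,C$ may change between lines.

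## 2 Preliminaries

### 2.1 The Sieved Semi-Dual

If $\mu$ has a density, every probability measure $\nu$ equals $(T_0)_\#\mu$ for a $\mu$-a.e. unique gradient $T_0=\nabla\varphi_0$ of a convex function. No moments are needed [17].

Put $K=B(0,R)$ and
$$S(\varphi)=\mu\varphi+\int\big(\varphi_R^*(y)-R\|y\|\big)\,\nu(dy).$$
When $\nu$ has a finite mean, this differs from the objective of [15] by a constant. It is defined for every $\nu$, because
$$-\max_K\varphi\le\varphi_R^*(y)-R\|y\|\le-\min_K\varphi. \tag{1}$$

For $\beta\ge0$, let $\mathcal C_\beta$ be the set of $\mu$-integrable $\varphi:\mathbb R^d\to\mathbb R$ such that $\varphi+\beta\|\cdot\|^2/2$ is convex. It contains all integrable candidates with Hessian bounded by $\beta$, convex or not. Some restriction is necessary, since otherwise lowering $\varphi$ outside $K$ sends $S$ to $-\infty$.

Define the excess risk and the gap by
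$$\mathcal R(\varphi)=S(\varphi)-\inf_{\mathcal C_\beta}S,\qquad 
\Gamma_\varphi(z,y)=\varphi(z)+\varphi_R^*(y)-\langle z,y\rangle .$$
The gap is nonnegative for $z\in K$. We write $S_n$ for $S$ computed from the empirical measures $\mu_n,\nu_n$ of two independent i.i.d. samples of size $n$. For $S_n$, integrability is no restriction.

### 2.2 Convex Order and Buffered Tail Mass

We write $\eta\preceq\mu$ if $\eta u\le\mu u$ for all convex $u:\mathbb R^d\to\mathbb R$. For measures with finite means, this is equivalent to the existence of $Z\sim\eta$ and $X\sim\mu$ with $\mathbb E[X\mid Z]=Z$ [19].

The buffered probability that a random variable $\xi$ exceeds $R$ is [16]
$$\mathrm{bp}_R(\xi)=\inf_{a<R}\frac{\mathbb E(\xi-a)_+}{R-a}\ge\mathbb P(\xi\ge R).$$
Set $\varepsilon_R=\mathrm{bp}_R(\|X\|)$ for $X\sim\mu$.

For the standard Gaussian, $a=R-1/R$ gives $\varepsilon_R\lesssim R^{d-2}e^{-R^2/2}$. For i.i.d. Student $t_k$ coordinates, $a=R/2$ gives $\varepsilon_R\lesssim R^{-k}$. In both cases $\varepsilon_R\asymp\mu(K^c)$ for large $R$.

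## 3 Main Results

**Assumption 3.1.** The source $\mu$ is centered and has a finite second moment. It has a density that is bounded away from zero on every ball.

Under this assumption, $S$ attains its minimum over $\mathcal C_\beta$ for every $\nu$ (Lemma F.1).

### 3.1 Structure of the Sieved Problem

For a probability measure $\eta$ on $K$, let $\mathcal T(\eta)$ be the optimal cost of transporting $\eta$ to $\nu$ with cost $c(z,y)=R\|y\|-\langle z,y\rangle\ge0$. This cost differs from the quadratic cost only by functions of one variable. The next theorem also applies to empirical measures.

**Theorem 3.2 (Tail pooling and Winsorization).** *Suppose $\mu$ has a finite second moment and its mean lies in $K$. Let $\nu$ be any probability measure with $\inf_{\mathcal C_\beta}S>-\infty$.*

*(a) We have*
$$\inf_{\mathcal C_\beta}S=-\min_{\eta\preceq\mu,\ \eta(K)=1}\Big\{\mathcal T(\eta)+\frac\beta2(\mu-\eta)\|\cdot\|^2\Big\}.$$

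*(b) There are $X\sim\mu$, $Y\sim\nu$ and $Z\in K$, with the law of $Z$ optimal in (a), such that $\mathbb E[X\mid Z,Y]=Z$ and*
$$Z=X\ \text{ on }\{\|Z\|<R\},\qquad \mathbb P(\|Z\|=R)\le\varepsilon_R .$$
*Moreover, $\mathbb E\,\Gamma_\varphi(Z,Y)\le\mathcal R(\varphi)$ for all $\varphi\in\mathcal C_\beta$.*

*(c) Suppose $\beta=0$, $\mu$ has a density, and $\varphi$ is a minimizer. Then $\nabla\varphi$ is the Brenier map from $\mu$ to the law of a bounded random vector*
$$\widetilde Y=Y-\lambda Z,\qquad\lambda\ge0,\qquad\mathbb P(\lambda>0)\le\varepsilon_R .$$

**Example.** Let $\beta=0$ and $R>\mathbb E\|X\|$. Suppose $\mu$ satisfies Assumption 3.1, and that $\mu$ and $\varphi_0\in C^1$ are radial. Choose $a$ with $\mathbb E[\|X\|\mid\|X\|>a]=R$. Then
$$\nabla\varphi(x)=T_0\big(x\min\{1,a/\|x\|\}\big)$$
defines a minimizer.

To verify this, take $Y=T_0(X)$, with $Z=X$ if $\|X\|\le a$ and $Z=RX/\|X\|$ otherwise. Both terms on the right of (3) below vanish. The pooled mass is exactly $\varepsilon_R$, and there is no bias on $B(0,a)$.

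### 3.2 Map Stability

Without symmetry, pooling the tail also changes the map near the origin. We now bound this effect. Fix $B=B(0,r)$, and let $L^p(B)$ refer to Lebesgue measure.

**Theorem 3.3 (Local stability).** *Under Assumption 3.1, there are $\kappa,R_0,C>0$, depending only on $\mu$ and $r$, with the following property. Let $\nu$ be arbitrary, and choose $q>0$ with $\nu(\|y\|>q)\le\kappa$. For $R\ge R_0$ and $\varphi\in\mathcal C_\beta$, put $Q=q+\beta+\mathcal R(\varphi)$. Then*
$$\|\nabla\varphi-T_0\|_{L^1(B)}\le C\Big(\sqrt{Q\,\mathcal R(\varphi)}+Q\,\omega(\varepsilon_R)\Big),\qquad 
\|\nabla\varphi-T_0\|_{L^\infty(B)}\le CQ .$$

**Remark 3.4 (Comments to Theorem 3.3).** For a minimizer, both the $L^1(B)$ bias and the squared $L^2(B)$ bias are $O(\omega(\varepsilon_R))$. The corresponding terms from [15, Proposition 3.3] are $\varepsilon^{1/4}$ and $\varepsilon^{1/2}$. A single quantile replaces the envelope, and no upper Hessian bound is needed. In exchange, our bound is local and requires a lower density bound.

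For an empirical minimizer over $\mathcal F\subset\mathcal C_\beta$, an oracle inequality follows from
$$\mathcal R(\hat\varphi)\le\inf_{\mathcal F}\mathcal R+2\sup_{\mathcal F}|S_n-S|.$$
Its approximation term refers to the sieved minimizer, rather than to $\varphi_0$.

### 3.3 Convergence Rate and Critical Radius

**Theorem 3.5 (Finite-sample bound).** *In the setting of Theorem 3.3, suppose $d\ge5$ and $\mu$ has a finite third moment. Allow a fraction $\alpha\le\kappa/2$ of the target sample to be replaced arbitrarily. Let $\hat\varphi$ minimize the resulting $S_n$ over $\mathcal C_\beta$ up to a deterministic tolerance $\zeta\ge0$, and put $Q=q+\beta+\zeta$.*

*There is an event $\mathcal A$ of probability at least $1-C/n$ such that, for every $L\ge Q$,*
$$\mathbb E\big[\|\nabla\hat\varphi-T_0\|_{L^1(B)}\mathbf 1_{\mathcal A}\big]
\le C\sqrt{Q\,(Ln^{-2/d}+\zeta)}+CQ\,\omega\big(\varepsilon_R+\alpha+\nu(\|y\|>L)\big).$$

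The level $L$ is used only in the analysis. The next result shows that the sieve term cannot be removed.

**Theorem 3.6 (Lower bound on the bias).** *Let $d\ge2$, $\beta=0$ and $B=B(0,2)$. Suppose $\mu=\mu_1^{\otimes d}$ satisfies Assumption 3.1 and $\mu_1$ has a continuous density. Put $p_R=\mu_1((R,\infty))$.*

*For all large $R$, there is a four-point target, supported in $B(0,\sqrt5R)$ and satisfying $\nu(\|y\|>1)\le p_R$, for which every minimizer of $S$ obeys*
$$\min\big\{\|\nabla\varphi-T_0\|_{L^1(B)},\ \|\nabla\varphi-T_0\|_{L^2(B)}^2\big\}\ge c\,p_R .$$
*Here $c>0$ depends only on $\mu$. The same bound holds for every minimizer of $S_n$, with probability tending to one as $np_R^2\to\infty$.*

For Student coordinates with $k>2$, we have $p_R\asymp\varepsilon_R$, so the two bias bounds differ by one logarithm. For Gaussian coordinates, they differ by a power of $\log(1/\varepsilon_R)$.

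**Corollary 3.7 (Critical radius).** *Let $\mu=N(0,I_d)$, $d\ge5$, $B=B(0,2)$ and $R^2=\gamma\log n$ with $\gamma>0$. Let $\hat\varphi$ minimize $S_n$ over convex functions, and set*
$$\mathcal V=\{\nu:\ \nu(\|y\|>t)\le2e^{-t^2/(4d)}\text{ for all }t\ge0\},\qquad\vartheta=\min\{1/d,\gamma/2\}.$$
*With probability tending to one, uniformly over $\mathcal V$, the $L^1(B)$ error is at most $n^{-\vartheta+o(1)}$. For some sequence of targets in $\mathcal V$, it is at least $n^{-\vartheta-o(1)}$ with probability tending to one. No estimator has a worst-case exponent larger than $1/d$.*

At $\gamma=2/d$, about $n^{1-1/d}$ source observations lie outside the sieve, and the exponent is still optimal.

### 3.4 Breakdown Point

Let $\mathcal F\subset\mathcal C_0$ be closed under nonnegative scalar multiplication, and suppose it contains a function that is nonconstant on $K$. Write $\operatorname{osc}\varphi=\max_K\varphi-\min_K\varphi$.

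Consider targets $(1-\alpha)\nu+\alpha\xi$, where $\xi$ is an arbitrary probability measure. We say that $\alpha$ is *tolerated* if $\inf_{\mathcal F}S$ is always finite and the potentials within $1$ of this infimum have oscillation bounded uniformly in $\xi$. The breakdown point is the supremum of the tolerated levels, or zero if there are none.

**Theorem 3.8 (Exact breakdown point).** *Under Assumption 3.1, for every $\nu$ and $R>0$, the breakdown point is*
$$\delta(\mathcal F)=\inf_{\varphi\in\mathcal F,\ \operatorname{osc}\varphi>0}\frac{\mu\varphi-\min_K\varphi}{\max_K\varphi-\min_K\varphi}. \tag{2}$$
*Let $\lambda_{\min}$ be the smallest eigenvalue of the covariance of $\mu$. Then*
$$\delta(\text{convex quadratics})=\frac12\wedge\frac{\lambda_{\min}}{\lambda_{\min}+R^2},\qquad
\delta(\mathcal C_0)=\frac12\wedge\inf_{\|u\|=1}\mathrm{bp}_R(\langle u,X\rangle).$$

The two quantities capped at $1/2$ are the smallest Mahalanobis depth and the smallest zonoid depth [14] of a point of $K$.

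Without a sieve, the quadratic solution is computed from means and covariances, so any positive contamination breaks it. With a sieve, $d=1$ and $\varphi(x)=sx^2/2+bx$, the conjugate is $sH_R((y-b)/s)$, where $H_R$ is Huber's loss. The sieved semi-dual is then Huber's joint location–scale criterion, and (2) extends its classical breakdown formula [12].

## 4 Conclusion

Over convex potentials, a fixed sieve Winsorizes the target. For Gaussian and product Student sources, both the worst-case local bias and the breakdown point have the order of the excluded mass, up to logarithms.

We do not know whether the logarithm in Theorem 3.3 is necessary. We also do not determine the critical radius for $d\le4$, or for smaller smoothness classes.

## A Proof of Theorem 3.2

Put $\rho=\beta\|\cdot\|^2/2$, $S_*=\inf_{\mathcal C_\beta}S$ and $N(u)=\nu(u_R^*-R\|\cdot\|)$. The functional $N$ is convex and nonincreasing on $C(K)$. Kantorovich duality for a nonnegative continuous cost [20, Theorem 5.10] gives an optimal coupling and
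$$\mathcal T(\eta)=\sup_{u\in C(K)}\{-\eta u-N(u)\}.$$

**Step 1. Duality.** Let $\eta\preceq\mu$ be supported in $K$. For any finite-cost coupling $(Z,Y)$ of $\eta$ and $\nu$, and any $\varphi\in\mathcal C_\beta$,
$$S(\varphi)+\mathbb E\,c(Z,Y)+(\mu-\eta)\rho=(\mu-\eta)(\varphi+\rho)+\mathbb E\,\Gamma_\varphi(Z,Y). \tag{3}$$
Both terms on the right are nonnegative. This proves one inequality in (a).

For the other, define on $C(K)$
$$P(u)=\inf\{\mu v:\ v\text{ convex on }\mathbb R^d,\ v\ge u\text{ on }K\}.$$
If $\bar x$ is the mean of $\mu$, then $u(\bar x)\le P(u)\le\max_Ku$. Thus $P$ is finite and sublinear. Monotonicity of $N$ gives
$$S_*+\mu\rho-N(u-\rho)\le P(u).$$
The left side is concave in $u$. The Hahn–Banach sandwich theorem therefore provides a linear functional $\eta$ between the two sides.

Since $\eta u\le\max_Ku$, this functional is a probability measure on $K$. Since $\eta\le P$, it satisfies $\eta\preceq\mu$. The remaining inequality says that $\mathcal T(\eta)+(\mu-\eta)\rho\le-S_*$. This proves (a).

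**Step 2. Pooling occurs only on the sphere.** The feasible set in (a) is weakly compact and the objective is lower semicontinuous. Choose a minimizer $\eta$ with the largest second moment. Take an optimal pair $(Z,Y)$ and a martingale coupling $(Z,X)$, with $X$ and $Y$ conditionally independent given $Z$.

Fix a coordinate $i$ and set
$$h=\mathbf 1\{X_i>Z_i\}-\mathbb P(X_i>Z_i\mid Z),\qquad w=\mathbb E[hX\mid Z],\qquad t=1\wedge\frac{R-\|Z\|}{1+\|w\|}.$$
Given $(X,Y,Z)$, draw $\xi=\pm1$ with probabilities $(1\pm th)/2$. Then $\xi$ is a fair sign given $(Z,Y)$, and
$$Z':=\mathbb E[X\mid Z,\xi]=Z+\xi tw\in K .$$

The law of $Z'$ is feasible. Since $c$ is affine in $z$, we have $\mathbb E\,c(Z',Y)=\mathbb E\,c(Z,Y)$. The second moment increases by $\mathbb E\|tw\|^2$. Our choice of $\eta$ therefore forces $tw=0$.

On $\{\|Z\|<R\}$, it follows that $0=w_i=\mathbb E[(X_i-Z_i)_+\mid Z]$. The martingale property then gives $X_i=Z_i$ there.

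For $a<R$, convex order gives
$$(R-a)\,\mathbb P(\|Z\|=R)\le\mathbb E(\|X\|-a)_+ .$$
Finally, the left side of (3) equals $\mathcal R(\varphi)$ for this coupling. This proves (b).

**Step 3. Winsorization.** For a convex minimizer, both terms on the right of (3) vanish. In particular, $Z$ maximizes $\langle\cdot,Y\rangle-\varphi$ over $K$.

The subdifferential sum rule gives $\widetilde Y=Y-\lambda Z\in\partial\varphi(Z)$, where $\lambda\ge0$ and $\lambda=0$ if $\|Z\|<R$. Take the least such $\lambda$. The vector $\widetilde Y$ is bounded, because $\partial\varphi(K)$ is bounded. Also,
$$\mathbb E\big[\varphi(X)-\varphi(Z)-\langle\widetilde Y,X-Z\rangle\big]=0 .$$
The integrand is nonnegative, so it vanishes almost surely. Hence $\widetilde Y\in\partial\varphi(X)$, and $\widetilde Y=\nabla\varphi(X)$ almost surely. $\square$

## B Proof of Theorem 3.3

We prove a deterministic inequality that also covers empirical measures. Step 1 adapts the monotonicity argument of [6]. Step 2 quantifies the level-set comparison behind the uniqueness proof in [17], using a logarithmic test function in the spirit of Moser.

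Fix a finite family $\mathcal B$ of balls of radius $r/8$ such that every ball of radius $r/4$ inside $B(0,3r)$ contains one of them. Set
$$\kappa=\tfrac18\min_{A\in\mathcal B}\mu(A),\qquad R_0=\max\{3r,\ 4\mu\|\cdot\|/\kappa\}.$$

Let $\varphi+\beta\|\cdot\|^2/2$ be convex. Let $m,m'$ be probability measures, with $m'$ concentrated on differentiability points of $\varphi_0$. Assume the following.

- **(H1)** $m(A)\ge4\kappa$ for all $A\in\mathcal B$, and $m'(\|T_0\|>q)\le2\kappa$.
- **(H2)** There is a measure $\pi$ on $K\times\mathbb R^d$ whose marginals are dominated by $m$ and $(T_0)_\#m'$. It has mass at least $1-\epsilon$, where $\epsilon\le\kappa$, and $\pi\Gamma_\varphi\le\zeta$.

**Step 1. A local Lipschitz bound.** Let $x\in B(0,2r)$ and $\nabla\varphi(x)=Mu$, with $M\ge0$ and $\|u\|=1$. Consider pairs $(x',y)$ with $\|x'-x-3ru/4\|\le r/4$ and $\|y\|\le q$. They have $\pi$-mass at least $4\kappa-2\kappa-\epsilon\ge\kappa$. For these pairs,
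$$\Gamma_\varphi(x',y)\ge\varphi(x')-\varphi(x)-\langle x'-x,y\rangle\ge Mr/2-\beta r^2/2-qr .$$
Thus $\varphi$ is $\ell$-Lipschitz on $B(0,2r)$, where
$$\ell=2q+\beta r+\frac{2\zeta}{\kappa r}.$$
Each such ball also contains a point $x'$ with $\|T_0(x')\|\le q$. Monotonicity of $T_0$ then shows that $\varphi_0$ is $2q$-Lipschitz on $B(0,2r)$.

Put $f=\varphi-\varphi_0$. Add a constant to $\varphi$ so that $0$ is a Lebesgue median of $f$ on $B$. For $\sigma>0$, define
$$H=4\ell r,\qquad W(t)=\int_{-\infty}^t\frac{\mathbf 1\{|s|\le2H\}}{\sigma+|s|}\,ds,\qquad\Lambda=2\log(1+2H/\sigma).$$
The function $W$ is nondecreasing and $1/\sigma$-Lipschitz, with values in $[0,\Lambda]$.

**Step 2. Comparing level sets.** For $L\ge q$, define the convex $L$-Lipschitz functions
$$\bar\varphi(x)=\sup_{\|y\|\le L}\{\langle x,y\rangle-\varphi_R^*(y)\},\qquad
\bar\varphi_0(x)=\sup_{\|y\|\le L}\{\langle x,y\rangle-\varphi_0^*(y)\}.$$
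We have $\bar\varphi\le\varphi$ on $K$, and $\bar\varphi_0=\varphi_0$ wherever $\|T_0\|\le L$.

Let $F=f$ on $B$ and $F=\bar\varphi-\bar\varphi_0$ outside $B$. Put $g=\varphi_0^*-\varphi_R^*$ and
$$G(x)=\mathbf 1_B(x)\sup_{\|z\|\le2r}\{\varphi(x)-\varphi(z)-\langle T_0(x),x-z\rangle\}\ge0 .$$
The definitions of the conjugates give
$$g(y)\ge F(x)-\Gamma_\varphi(x,y)\qquad(x\in K,\ \|y\|\le L),$$
$$g(T_0(x))\le F(x)-G(x)\qquad(\|T_0(x)\|\le L).$$

Let $\tau=m'(\|T_0\|>L)$. Applying $W$ to these inequalities and using (H2), we obtain
$$mW(F)-\Lambda(\epsilon+\tau)-\frac\zeta\sigma\le\int_{\|y\|\le L}W(g(y))\,d\pi\le m'W(F-G).$$
Consequently, the nonnegative function $U=W(F)-W(F-G)$ satisfies
$$\mu U\le\Lambda(\epsilon+\tau)+\frac{\zeta+D}\sigma, \tag{4}$$
where
$$D=\sigma\,|(m-\mu)W(F)|+\sigma\,|(m'-\mu)W(F-G)|.$$

**Step 3. An inequality on chords.** Fix a unit vector $e$. On almost every chord $I$ of $B$ parallel to $e$, both potentials are differentiable at almost every point. Suppose $f$ has a zero on such a chord, and put $V=\int_I|\partial_ef|$. Then $|f|\le V\le H$ on $I$, so
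$$U\ge\frac{G\wedge V}{\sigma+2V}\quad\text{on }I .$$

Set $h=V/(8\ell)\le r/2$ and
$$\Delta(x)=\varphi(x+he)+\varphi(x-he)-2\varphi(x)+\beta h^2\ge0 .$$
Take $z=x-h\operatorname{sign}(\partial_ef(x))e$ in the definition of $G$. Semiconvexity gives $G\ge h|\partial_ef|-\Delta$. Since $h|\partial_ef|\le V$, the same lower bound holds for $G\wedge V$.

The integral of the second difference reduces to terms at the two ends of $I$. Hence
$$\int_I\Delta\le2\ell h^2+2r\beta h^2\le4\ell h^2,\qquad
\int_IG\wedge V\ge hV-4\ell h^2=\frac{V^2}{16\ell}.$$
Considering $V\le\sigma$ and $V>\sigma$ separately yields
$$V\le\sigma+48\ell\int_IU. \tag{5}$$

**Step 4. Averaging over chords.** For $x\in B$, the set $\{z\in B:f(z)f(x)\le0\}$ has at least half the volume of $B$. By polar coordinates, the directions whose chord through $x$ contains a zero of $f$ have normalized measure at least $2^{-d-1}$. The integral of $|\partial_ef(x)|$ over any such set of directions is at least $c_d\|\nabla f(x)\|$.

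Integrate (5) over chords and directions. The lower density bound on $B$ and (4) give
$$\|\nabla f\|_{L^1(B)}\le C\Big[\sigma+\ell\Lambda(\epsilon+\tau)+\frac{\ell(\zeta+D)}\sigma\Big]. \tag{6}$$

**Step 5. The population bound.** Take $m=m'=\mu$. Let $\pi$ be the law of $(X,Y)$ from Theorem 3.2, restricted to $\{\|Z\|<R\}$. Then (H1) and (H2) hold with
$$\zeta=\mathcal R(\varphi),\qquad\epsilon=\varepsilon_R\le\mu\|\cdot\|/R\le\kappa/4 .$$
Here $D=0$ and $\ell\asymp Q$. Letting $L\to\infty$ removes $\tau$. The choice $\sigma=\ell\varepsilon_R+\sqrt{\ell\zeta}$ in (6) proves the $L^1$ bound. Step 1 proves the $L^\infty$ bound. $\square$

## C Proof of Theorem 3.5

**Step 1. Verifying the hypotheses.** Write the uncorrupted target sample as $Y_j=T_0(X_j')$, where the $X_j'$ are i.i.d. from $\mu$ with empirical measure $\mu_n'$. Take $m=\mu_n$ and $m'=\mu_n'$.

Let $\mathcal A$ be the event that (H1) holds and $\mu_n\|\cdot\|\le2\mu\|\cdot\|$. Chebyshev's inequality gives $\mathbb P(\mathcal A^c)\le C/n$.

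Let $\hat\varepsilon$ be the buffered tail mass of $\mu_n$. It is an infimum of empirical averages, so $\mathbb E\hat\varepsilon\le\varepsilon_R$. On $\mathcal A$, we have $\hat\varepsilon\le\kappa/2$, and the sample mean lies in $K$. Identity (3), with $\eta$ the point mass at this mean, shows that $\inf S_n$ is finite.

Apply Theorem 3.2 to the observed empirical measures. Discard the event $\{\|Z\|=R\}$ and the mass sent to corrupted observations. This gives (H2) with $\epsilon=\hat\varepsilon+\alpha$.

**Step 2. Bounding the statistical error.** Fix $\sigma$. Let $\mathcal U$ contain the functions $\sigma W(F)$ and $\sigma W(F-G)$, as $\varphi$ ranges over all normalized potentials satisfying the Lipschitz bound of Appendix B. These functions take values in $[0,4H]$, and $H\le CL$.

On $B$, they are 1-Lipschitz functions of $\varphi|_{B(0,2r)}$ in the supremum norm. Outside $B$, they are 1-Lipschitz functions of $\bar\varphi$.

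Bronshtein's theorem [4] states that convex $CL$-Lipschitz functions on $B(0,t)$, bounded by $CLt$, have supremum-norm entropy at most $C'(Lt/a)^{d/2}$ at precision $a$. Apply it to $\varphi+\beta\|\cdot\|^2/2$ on $B(0,2r)$ and to $\bar\varphi$ on $B(0,t)$, for $t\ge1$. The additive constant in $\bar\varphi$ matters only within an interval of length $CLt$, since $W$ is constant on each side of $[-2H,2H]$. The same entropy bound therefore holds for $\mathcal U$ on $B(0,t)$.

Use precision $a2^{3j/2}$ on the dyadic shell of radius $2^j$, and sum over $j\ge0$. For the norm $\sup_x|u(x)|/(1+\|x\|)^{3/2}$, this gives
$$\log\mathcal N(a,\mathcal U)\le C(L/a)^{d/2}.$$
The $L^2(\mu_n)$ norm is at most this weighted norm times $(\mu_n(1+\|\cdot\|)^3)^{1/2}$, which has bounded expectation. The same holds for $\mu_n'$. Symmetrization and Dudley's truncated entropy integral [21, Chapter 5] give, for $d\ge5$,
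$$\mathbb E[D\mathbf 1_{\mathcal A}]\le C\inf_{0<a\le L}\Big\{a+n^{-1/2}\int_a^\infty(L/s)^{d/4}\,ds\Big\}\le CLn^{-2/d}.$$

**Step 3. Combining the bounds.** Put $\bar\epsilon=\varepsilon_R+\alpha+\nu(\|y\|>L)$, which is less than $1$. Take expectations on $\mathcal A$ in (6), with
$$\sigma=\ell\bar\epsilon+\sqrt{\ell(\zeta+Ln^{-2/d})}.$$
Since $\mathbb E(\epsilon+\tau)\le\bar\epsilon$ and $\Lambda\le C\log(e/\bar\epsilon)$, the result follows. $\square$

## D Proofs of Theorem 3.6 and Corollary 3.7

*Proof of Theorem 3.6.* We use the following fact twice. If a set meets all $2^d$ open coordinate orthants based at $z$, then its convex hull contains $z$.

**Step 1. The target.** Put $\theta=\mu_1((-\infty,-1))$ and $p=c_1p_R$, with $c_1\in(0,1)$ to be chosen. Define $b$ by $\mu_1((b,\infty))=p$, and let
$$\varphi_0(x)=(-1-x_1)_++2R(x_2-b)_+ .$$
The target has the following atoms.

| Atom | $y^1=-e_1$ | $y^2=0$ | $y^3=2Re_2$ | $y^4=2Re_2-e_1$ |
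|---|---|---|---|---|
| Mass | $\theta(1-p)$ | $(1-\theta)(1-p)$ | $(1-\theta)p$ | $\theta p$ |

For $k=3,4$, put $z^k=Ry^k/\|y^k\|$. Its first coordinate lies in $(-1/2,0]$ and its second in $(0,R]$. Intersect each open orthant based at $z^k$ with $\{x_1>-1\}$. By independence, each resulting set $O$ has mass at least $cp_R$. Choose $c_1$ so that $\mu(O)\ge8p$.

Define $s<-1$ by $\mu_1((s,-1))=\theta p/2$, and put $s'=(s-1)/2$. For large $R$, we have $-1-s\asymp p$. The slab
$$J=[s',-1]\times[-d^{-1/2},d^{-1/2}]^{d-1}$$
lies in $B$ and has volume at least $cp$.

**Step 2. Properties of the marginals.** Let $m$ be $\mu$ or $\mu_n$, and let $w_1,\dots,w_4$ be the corresponding population or empirical target masses. Consider these properties:

1. $m(O)\ge4p$ for every $O$, and $w_3+w_4\le2p$.
2. There is $t<s$ with $m(x_1\le t)=w_1$.
3. $w_1,w_2\ge c$ and $m\|\cdot\|\le2\mu\|\cdot\|$.
4. The convex hull of the support of $m|_{\{x_1>s\}}$ contains $J$.

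They hold in the population. In the sample, the first three hold with probability tending to one as $np^2\to\infty$, by Chebyshev's inequality and the law of large numbers. For the second, note that $m(x_1\le s)-w_1$ has mean $\theta p/2$, and that the sample sizes are equal.

For the fourth, consider the $2^d$ sets obtained by choosing $x_1\in(s,s')$ or $x_1>-1$, and $\pm x_i>d^{-1/2}$ for each $i\ge2$. Each has mass at least $cp$. With probability tending to one, each contains a sample point, and the orthant fact applies.

**Step 3. Solving the sieved problem.** For $k=3,4$, the point $z^k$ is a convex combination of the barycenters of $m$ on its sets $O$. Mixing the corresponding conditional laws gives a measure $m_k$ of mass $w_k$ and barycenter $z^k$, with
$$m_k\le\frac{w_k}{4p}\,m|_{\{x_1>-1\}} .$$
Set $m_1=m|_{\{x_1\le t\}}$ and $m_2=m-m_1-m_3-m_4$. Then $m_2\ge\frac12m|_{\{x_1>t\}}$. By property 3, the barycenters $z^1,z^2$ of $m_1,m_2$ lie in the interior of $K$ for large $R$.

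For every convex $\varphi$,
$$m\varphi+\sum_kw_k\varphi_R^*(y^k)\ge\sum_kw_k\big[\varphi(z^k)+\varphi_R^*(y^k)\big]\ge\sum_kw_k\langle z^k,y^k\rangle .$$
The function $(t-x_1)_+$ attains equality. Indeed, it is affine on the support of each $m_k$, it has subgradient $y^k$ at $z^k$ for $k=1,2$, and it attains its minimum at $z^3$ and $z^4$.

Every minimizer $\varphi$ must therefore attain equality term by term. For $k=2$, this says that the interior point $z^2$ minimizes $\varphi$ on $K$, and hence globally. It also says that $\varphi=\varphi(z^2)$ holds $m_2$-a.e.

By convexity and property 4, $\varphi$ is constant on $J$. Since $\|T_0\|\ge1$ a.e. on $J$, both errors are at least $cp$. $\square$

*Proof of Corollary 3.7.* A minimizer exists with probability tending to one, by Lemma F.2. Apply Theorem 3.5 with $\beta=\zeta=\alpha=0$, a constant $q$, and $L=C\sqrt{\log n}$. Since $\varepsilon_R=n^{-\gamma/2+o(1)}$, Markov's inequality gives the upper bound.

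If $\gamma<2/d$, then $np_R^2\to\infty$. The targets of Theorem 3.6 belong to $\mathcal V$, and they give the lower bound.

The remaining lower bound is the usual bump construction, as in [13]. Place between $2n$ and $Cn$ disjoint cubes of side $h\asymp n^{-1/d}$ in $B$, with centers $x^j$. Set
$$\varphi_0(x)=\tfrac12\|x\|^2+h^2\sum_js_j\,\chi\big((x-x^j)/h\big).$$
Here the $s_j$ are independent fair signs. The function $\chi\ne0$ is smooth, is supported inside the centered unit cube, and has Hessian norm at most $1/2$.

The map $T_0$ sends each cube onto itself, so the target lies in $\mathcal V$. Given the data, the signs of the cubes with no target observation remain independent and fair. There are at least $n$ such cubes.

For any estimator, each of them contributes at least $ch^{d+1}$ to the error with conditional probability at least $1/2$, independently. The total error is therefore at least $cn^{-1/d}$ with probability tending to one. This holds on average over the signs, and hence for some choice of them. $\square$

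## E Proof of Theorem 3.8

**Step 1. Levels below $\delta=\delta(\mathcal F)$.** Normalize $\min_K\varphi=0$. Then $\mu\varphi\ge\delta\operatorname{osc}\varphi$, with Jensen's inequality covering the case of zero oscillation.

Evaluating the conjugate at a minimizer of $\varphi$ on $K$ gives $\varphi_R^*(y)-R\|y\|\ge-2R\|y\|$. Together with (1), this shows that for every target $\nu'$ and every $q>0$,
$$S(\varphi)\ge\big(\delta-\nu'(\|y\|>q)\big)\operatorname{osc}\varphi-2Rq. \tag{7}$$

If $\alpha<\delta$, choose $q$ with $\nu(\|y\|>q)<\delta-\alpha$. Then the infimum is finite for every contamination $\xi$. Since $S(0)=0$, every near-minimizer satisfies
$$\operatorname{osc}\varphi\le\frac{2Rq+1}{\delta-\alpha-\nu(\|y\|>q)} .$$

**Step 2. Levels above $\delta$.** If $\alpha>\delta$, choose $\varphi_1\in\mathcal F$ such that, after adding a constant,
$$\min_K\varphi_1=0,\qquad\max_K\varphi_1=1,\qquad\mu\varphi_1<\alpha .$$
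By convexity, the maximum is attained at some $z$ with $\|z\|=R$. Let $\xi$ be the point mass at $Mz$. For fixed $t>0$,
$$(t\varphi_1)_R^*(Mz)-MR^2\longrightarrow-t\qquad(M\to\infty).$$
By (1), $\limsup_MS(t\varphi_1)\le t(\mu\varphi_1-\alpha)$. As $t$ is arbitrary, $\inf_{\mathcal F}S\to-\infty$.

Jensen's inequality and (1) also give $S(\varphi)\ge-\operatorname{osc}\varphi$. Hence $\alpha$ is not tolerated, which proves (2).

**Step 3. The two examples.** A linear function gives $\delta\le1/2$. If $\varphi\ge0$ and $\mu\varphi\le\max_K\varphi$, its ratio in (2) is at most $\mu\varphi/\max_K\varphi$.

For quadratics, apply this to $(\lambda_{\min}+R\langle u,x\rangle)^2$, where $u$ is a unit eigenvector for $\lambda_{\min}$. For $\mathcal C_0$, apply it to the functions $(\langle u,x\rangle-a)_+$. This proves both upper bounds.

For the lower bounds, let $\alpha$ be the claimed value. For $\|z\|=R$, put $z'=-\alpha z/(1-\alpha)\in K$. It suffices to prove
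$$\mu\varphi\ge\alpha\varphi(z)+(1-\alpha)\varphi(z'). \tag{8}$$
The two-point law on the right is centered, with covariance $\frac\alpha{1-\alpha}zz^\top$. In the quadratic case this is at most $\lambda_{\min}I$, which gives (8).

For $\mathcal C_0$, consider the zonoid region
$$\Big\{\int xw(x)\,\mu(dx):\ 0\le w\le1/\alpha,\ \mu w=1\Big\}.$$
It is compact and convex. Its support function in a unit direction $u$ is the mean of the upper $\alpha$-tail of $\langle u,X\rangle$ [14], namely
$$\inf_a\big\{a+\alpha^{-1}\mathbb E(\langle u,X\rangle-a)_+\big\}\ge R .$$
The region therefore contains $z$. The corresponding measures $\alpha w\mu$ and $(1-\alpha w)\mu$ have barycenters $z$ and $z'$. Jensen's inequality gives (8). $\square$

## F Auxiliary Lemmas

**Lemma F.1.** *Under Assumption 3.1, $S$ attains a finite minimum over $\mathcal C_\beta$ for every $\nu$.*

*Proof.* Half-spaces meeting a fixed compact set have $\mu$-mass bounded away from zero. Thus $\delta(\mathcal C_0)>0$, by Theorem 3.8.

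Let $\varphi_k$ be a minimizing sequence, and put $u_k=\varphi_k+\rho$ with $\rho=\beta\|\cdot\|^2/2$. Normalize $u_k(0)=0$. We have $S(u_k)\le S(\varphi_k)+\mu\rho$. By (7), the infimum is finite and the $u_k$ are uniformly bounded on $K$. Their subgradients at $0$ are then bounded, so $u_k\ge-C\|\cdot\|$. By (1), $\mu u_k$ is bounded.

For every $x$, we have $u_k\ge u_k(x)$ on a half-space through $x$. Hence the $u_k$ are locally uniformly bounded, and a subsequence converges locally uniformly to a convex function $u$. Fatou's lemma handles the source term, and uniform convergence on $K$ handles the target term. Thus $u-\rho$ is a minimizer. $\square$

**Lemma F.2.** *If the source sample mean $\bar x$ satisfies $\|\bar x\|<R$, then $S_n$ attains its minimum over convex functions.*

*Proof.* For convex $\varphi$, we have $\varphi_R^*(y)=\min_v\{\varphi^*(y-v)+R\|v\|\}$. Up to a constant, minimizing $S_n$ is therefore equivalent to minimizing the continuous function
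$$\Psi(v,b)=\mu_n\Big[\max_j\{\langle Y_j-v_j,\cdot\rangle-b_j\}\Big]+\frac1n\sum_j\big(b_j+R\|v_j\|\big).$$
The displayed maximum supplies the corresponding potential.

Replacing the maximum by the average gives
$$\Psi\ge\frac{R-\|\bar x\|}{n}\sum_j\|v_j\|-C .$$
Thus $v$ is bounded on sublevel sets. Normalize $\min_jb_j=0$, which leaves $\Psi$ unchanged. On a sublevel set we then have $\Psi\ge n^{-1}\sum_jb_j-C$, so $b$ is bounded too. The minimum is attained by compactness. $\square$
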